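\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newcommand{\MMS}{\mathsf{MMS}}
\newcommand{\APS}{\mathsf{APS}}
\newcommand{\XOS}{\mathsf{XOS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Y}{\mathcal{Y}}

\title{A One-Third Barrier for Computing MMS and APS Allocations\\ with Demand Queries Under Subadditive Valuations\\ with Binary Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well the Maximin Share ($\MMS$) and the Any Price Share ($\APS$) can be approximated using value and demand queries. Kulkarni, Kulkarni and Mehta showed that the two shares coincide for matroid rank functions and are within a factor of about $2$ for $\XOS$ functions with binary marginals. They proposed binary subadditive functions as the next class to study. We prove lower bounds for the last two classes. The bounds hold against randomized algorithms, for a fixed number $n$ of agents with identical valuations, a fixed $\eps>0$ and $m$ goods, with ties in demand queries broken lexicographically.

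For binary subadditive valuations and $n\ge4$, giving every agent an $\frac{n}{3n-3}+\eps$ fraction of her $\MMS$ takes $2^{\Omega(m)}$ queries, even when an exact $\APS$ allocation exists. So does approximating the $\MMS$ value within $3-\frac3n-\eps$. Hence no algorithm with polynomially many queries guarantees a constant above $1/3$ for all $n$. To our knowledge, the previous barrier for subadditive valuations was $1/2$. In the other direction, for binary subadditive valuations, polynomially many demand queries determine $\MMS$ up to a factor $4$ and an additive $1$, and $\APS$ up to a factor $2$.

For binary $\XOS$ valuations and $n\ge3$, approximating either share within $2-\frac2n-\eps$ takes $2^{\Omega(m)}$ queries. As polynomially many value queries give a factor $2$, this determines the best constant for both shares.
\end{abstract}

\section{Introduction}

Suppose $m$ indivisible goods are to be divided among $n$ equally entitled agents. A share-based fairness notion assigns each agent a target value that depends only on her own valuation and on $n$. The Maximin Share ($\MMS$) \cite{Bud11} is the largest value that can be given to all $n$ bundles of a partition at once. The Any Price Share ($\APS$) \cite{BEF21} is the value she can buy with a $1/n$ fraction of the total money, whatever the prices are. An allocation is $\rho$-$\MMS$ or $\rho$-$\APS$ if everyone receives at least $\rho$ times the respective share. As $\APS\ge\MMS$, the second requirement is the stronger one.

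Kulkarni, Kulkarni and Mehta \cite{KKM23} studied these shares when every marginal value is $0$ or $1$. For submodular functions of this kind, that is, matroid rank functions, they proved $\APS=\MMS$. By \cite{BV21a}, exact $\APS$ allocations can then be found efficiently. For binary $\XOS$ functions they proved $\APS\le2\cdot\MMS+1$ and derived an efficient $0.1222$-$\APS$ algorithm. Chen, Li, Luo and Zhang \cite{CLLZ26} raised this guarantee to $1/2$. Finally, \cite{KKM23} observed that only one step of their $\XOS$ argument fails for binary subadditive functions, and proposed that class for further study.

For both $\XOS$ and subadditive valuations, the strongest known impossibility is that an allocation better than $1/2$-$\MMS$ or $1/2$-$\APS$ may not exist \cite{GHS22,KKM23}. Such examples do not say what an algorithm can do when a much better allocation does exist. They also leave open whether $1/2$ is attainable efficiently in the larger class. This suggests two questions.

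\medskip
\textit{Question 1: For binary $\XOS$ valuations, can an efficient algorithm beat the factor $2$ in estimating the shares, or in allocating when an exact $\APS$ allocation exists?}

\textit{Question 2: Do the algorithmic factor-$2$ guarantees extend to binary subadditive valuations?}
\medskip

We answer Question 1 in the negative, and we answer Question 2 in the negative for the $\MMS$ value and for allocations. Our algorithms may use demand queries as well as value queries, and their running time is unrestricted. Demand queries are the usual access model for subadditive valuations. In particular, the recent algorithm of Neogi, Pashkovich and Swamy \cite{NPS26} uses them to find a $1/271$-$\MMS$ allocation. Our main result shows that no such algorithm can guarantee a constant above $1/3$. Already for four agents the bound is $4/9$, although $1/2$-$\MMS$ allocations exist for any four subadditive agents \cite{CCMS25}.

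In the summary below, the lower bounds are for identical valuations, fixed $n$ and $\eps>0$, and lexicographic tie-breaking in demand queries.
\begin{itemize}
\item \textbf{Binary subadditive, $n\ge4$} (Theorem \ref{thm:sub}). Finding an $(\frac{n}{3n-3}+\eps)$-$\MMS$ allocation takes $2^{\Omega(m)}$ queries, even when $\APS=\MMS$. So does approximating $\MMS$ within $3-\frac3n-\eps$.
\item \textbf{Binary $\XOS$, $n\ge3$} (Theorem \ref{thm:xos}). The same holds with $\frac{n}{2n-2}+\eps$ and $2-\frac2n-\eps$, and the second bound applies to $\APS$ as well.
\item \textbf{Upper bounds} (Theorems \ref{thm:xos-up} and \ref{thm:sub-up}). Standard arguments with polynomially many queries give a factor $2$ for both shares under binary $\XOS$ valuations, and for $\APS$ under binary subadditive valuations. These three constants are therefore optimal. For $\MMS$ under binary subadditive valuations they give a factor $4$, up to an additive $1$.
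\end{itemize}
The exponents are optimal up to constants, since $2^m$ value queries reveal the whole valuation. Our bounds concern computation. They do not determine the worst ratio of $\APS$ to $\MMS$ for binary subadditive functions, nor whether $1/2$-$\MMS$ allocations always exist.

\subsection{Further Related Work}

\paragraph{$\XOS$ and subadditive valuations.}
For $\XOS$ valuations there are $5/16$-$\MMS$ allocations \cite{LS26}, and $1/4$-$\APS$ allocations under arbitrary entitlements \cite{FR26}. For subadditive valuations, $\APS\le5\cdot\MMS$ \cite{FG25}. Constant $\MMS$ guarantees were obtained in \cite{FF26,NPS26}, with the constant $1/9$ in \cite{NPS26}.

\paragraph{Query and communication lower bounds.}
Barman and Verma \cite{BV21b} showed that a sublinear approximation of Nash welfare under binary subadditive valuations needs exponentially many value queries. Plaut and Roughgarden \cite{PR20} proved communication lower bounds for deciding whether $\MMS$ allocations exist. Query lower bounds for the Santa Claus objective under $\XOS$ valuations appear in \cite{CFH26}.

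\paragraph{Techniques.}
Hiding random sets behind a public function is a standard method for value queries \cite{MSV08}. The closest precedent for demand queries is due to Badanidiyuru, Dobzinski and Oren \cite{BDO12}, who proved a tight factor $2$ for maximizing a subadditive function under a budget. Like them, we exploit the fact that a demand query cannot see a bundle that is no better than a lottery over other bundles. We also use a function that doubles on a nearly complete set, as in the factor-$2$ examples for subadditive welfare \cite{DNS10,Fei09}. Multiplying these two losses is not possible, because a factor below $4$ is all that a single valuation leaves room for (Theorem \ref{thm:sub-up}, up to the additive term). Our construction makes them add: it hides a whole partition, and each loss contributes one extra multiple of the attainable value.

\section{Notation and Preliminaries}

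We write $[m]=\{1,\dots,m\}$, $x^+=\max\{x,0\}$ and $p(S)=\sum_{j\in S}p_j$.

\medskip\noindent\textbf{Model.} The goods are $[m]$. All $n$ agents have the same monotone valuation $v$, with $v(\emptyset)=0$. An allocation is a partition $(A_1,\dots,A_n)$ of the goods.

\subsection{Fairness Notions}
The two shares are
\[
\MMS(v)=\max_{(A_1,\dots,A_n)}\ \min_{i\in[n]}v(A_i),
\qquad
\APS(v)=\min_{p\ge0,\ p([m])=1}\ \max_{S:\,p(S)\le1/n}v(S).
\]
By \cite{BEF21}, $\APS(v)\ge z$ if and only if some distribution over bundles of value at least $z$ contains each good with probability at most $1/n$. In particular $\MMS(v)\le\APS(v)$. A number $z$ \emph{approximates a share $s$ within $\rho$} if $z\le s\le\rho z$.

\subsection{Valuation Functions}
A valuation is \emph{binary} if $v(S\cup\{j\})-v(S)\in\{0,1\}$ for all $S$ and $j$. It is $\XOS$ if it is a pointwise maximum of nonnegative additive functions. It is \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. Every $\XOS$ function is subadditive.

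Each of these three properties is preserved by pointwise maxima, and by sums of functions that depend on disjoint sets of goods. The functions $|S\cap Y|$ and $\min\{|S\cap Y|,c\}$, for a set $Y$ and an integer $c\ge0$, are binary $\XOS$.

\subsection{Queries}
A \emph{value query} $S$ returns $v(S)$. A \emph{demand query} is a price vector $p\ge0$. It returns a set attaining
\[
U_v(p)=\max_{S\subseteq[m]}\big(v(S)-p(S)\big).
\]
Ties are broken lexicographically, in favor of the set minimizing $\sum_{j\in S}2^j$. Lower bounds for this oracle also apply to algorithms that must work with every tie-breaking rule.

The next lemma reduces both kinds of query to the number $U_v(p)$.

\begin{lemma}\label{lem:hide}
Let $v_0$ be a binary valuation, and let $v$ be a random binary valuation with $v\ge v_0$ always. Suppose that $\Pr[U_v(p)>U_{v_0}(p)]\le\gamma$ for every fixed $p\ge0$. Run an algorithm that makes at most $Q$ queries on $v_0$ and on $v$, with the same random bits. Except with probability $(Q+n)\gamma$, the two outputs agree and, if the output is an allocation, each of its bundles has the same value under $v_0$ and $v$.
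\end{lemma}
\begin{proof}
We first show that any fixed query has different answers with probability at most $\gamma$.

For a value query $S$, let $p$ be $0$ on $S$ and $1$ elsewhere. Every binary valuation $f$ satisfies $U_f(p)=f(S)$, so the statement follows.

For a demand query $p$, let $p'_j=p_j+\eta2^j$. All utilities at $p$ of all binary valuations lie in the finite set $\{a-p(S):a\in\{0,\dots,m\},\ S\subseteq[m]\}$. So we can choose $\eta>0$, depending only on $p$, such that for every binary valuation the oracle's answer at $p$ is the unique maximizer at $p'$. If $U_v(p')=U_{v_0}(p')$, then the maximizer for $v_0$ is also the maximizer for $v$, because $v\ge v_0$.

Now fix the random bits. The run on $v_0$ determines a list of at most $Q$ queries that does not depend on $v$. If the output is an allocation, append a value query for each of its bundles. With probability at least $1-(Q+n)\gamma$, all these queries have the same answers under $v$. By induction on the queries, the two runs then coincide.
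\end{proof}

\subsection{Random Partitions}
Split a finite set uniformly at random into $n$ labeled parts of equal size. Let $X$ be the number of elements of a fixed subset $L$ that fall in a given part, and let $\mu=|L|/n$. For $0<\delta\le1$ and $t\ge0$,
\begin{equation}\label{eq:tails}
\Pr[X\ge(1+\delta)\mu+t]\le e^{-\delta t},
\qquad
\Pr[X\le\mu/2]\le e^{-\mu/8}.
\end{equation}
Indeed, by \cite[Theorem 4]{Hoe63} the moment generating function of $X$ is at most that of the binomial variable with the same parameters. Hence $\mathbb E[e^{\theta X}]\le\exp(\mu(e^\theta-1))$ for all real $\theta$. The first bound follows from Markov's inequality with $\theta=\delta$, since $e^\delta-1\le\delta(1+\delta)$. The second is the usual Chernoff bound.

\section{$\XOS$ Valuations with Binary Marginals}\label{sec:xos}

The main result of this section is Theorem \ref{thm:xos}. Its construction is also the base of Section \ref{sec:sub}.

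\begin{theorem}\label{thm:xos}
For every $n\ge3$ and $\eps>0$ there is $c>0$ such that the following holds for all large $m$. Consider a randomized algorithm that makes at most $2^{cm}$ value and demand queries to a binary $\XOS$ valuation shared by $n$ agents.
\begin{enumerate}
\item It cannot approximate $\MMS$ within $2-\frac2n-\eps$ with probability at least $2/3$ on every input. The same holds for $\APS$.
\item On some input with $\APS=\MMS$, it outputs an $(\frac{n}{2n-2}+\eps)$-$\MMS$ allocation with probability at most $2^{-cm}$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof Idea.}
There are two kinds of goods, $V$ and $W$. A public valuation lets an agent count all her goods from $V$, or slightly more than $k$ goods from $W$, but essentially not both. As $|V|=nk$, her shares are close to $k$. We then hide $n$ disjoint bundles, each worth $k$ from $V$ plus $k$ from $W$. At any fixed prices, a hidden bundle is very unlikely to beat the lottery that uses the first option with probability about $1/n$ and the second otherwise. One of the two public options is then at least as attractive, and the oracle has no reason to reveal the bundle.

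\medskip\noindent\textbf{Construction.}
Let $\delta\in(0,1/2]$ be a small constant and $k$ a large integer. Set
\[
\alpha=\frac{1+\delta}{n}\le\frac12,\qquad
\ell=\lceil\delta k\rceil,\qquad
K=\Big\lceil\frac{k}{1-\alpha}\Big\rceil,\qquad
\tau=K+\ell.
\]
Then $\ell\le k\le K\le2k$. By taking $\delta$ small and then $k$ large, we can make $K/k$ and $\tau/k$ as close to $n/(n-1)$ as we wish. In particular we may assume $\tau\le2k$.

Let $V$ and $W$ be disjoint sets of goods, where $|V|=nk$ and $|W|$ is a multiple of $n$ with $|W|\ge nk$. Any other goods are worthless. The \emph{public} valuation is $u_0=\max\{r_1,r_2\}$, where
\begin{align*}
r_1(S)&=\min\{|S\cap V|,\ell\}+\min\{|S\cap W|,K\},\\
r_2(S)&=|S\cap V|+\min\{|S\cap W|,\ell\}.
\end{align*}
Split $V$ into equal parts $V_1,\dots,V_n$ and $W$ into equal parts $W_1,\dots,W_n$, uniformly at random. Define
\[
h_i(S)=|S\cap V_i|+\min\{|S\cap W_i|,k\},
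\qquad
u=\max\{u_0,h_1,\dots,h_n\}.
\]
Both $u_0$ and $u$ are binary $\XOS$. In fact $u$ is a maximum of only $n+2$ matroid rank functions.

\begin{lemma}\label{lem:xos-shares}
$\MMS(u_0)\le\APS(u_0)\le\tau$, and $\MMS(u)=\APS(u)=2k$.
\end{lemma}
\begin{proof}
Price the goods of $V$ at $1/(nk)$ each, and all other goods at $0$. An affordable set has at most $k$ goods of $V$. On such a set $r_1\le\tau$, $r_2\le k+\ell\le\tau$ and $h_i\le2k$. So $\APS(u_0)\le\tau$ and $\APS(u)\le2k$. The disjoint bundles $V_i\cup W_i$ show that $\MMS(u)\ge2k$.
\end{proof}

Next we compare a hidden bundle with the lottery. Let
\[
\varphi(x)=(1-\alpha)\min\{x,\ell\}+\alpha x.
\]
Call a set $L$ of goods \emph{typical} if, for all $i\in[n]$,
\begin{equation}\label{eq:typical}
|L\cap V_i|\le\varphi(|L\cap V|)
\quad\text{and}\quad
|L\cap W_i|\le\varphi(|L\cap W|).
\end{equation}

\begin{claim}\label{clm:typical}
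A fixed set is typical except with probability $2ne^{-\delta^2k/2}$. Every typical set $L$ satisfies $h_i(L)\le(1-\alpha)r_1(L)+\alpha r_2(L)$ for all $i$.
\end{claim}
\begin{proof}
For $x\le\ell$ we have $\varphi(x)=x$, so the corresponding inequality in \eqref{eq:typical} always holds. For $x>\ell$ we have $\varphi(x)\ge(1+\delta)x/n+\ell/2$. By \eqref{eq:tails}, the inequality then fails with probability at most $e^{-\delta\ell/2}\le e^{-\delta^2k/2}$. There are $2n$ inequalities.

Now let $L$ be typical. The goods of $V$ contribute exactly $\varphi(|L\cap V|)$ to $(1-\alpha)r_1(L)+\alpha r_2(L)$, and at most this much to $h_i(L)$. With $y=|L\cap W|$, it remains to show
\[
\min\{|L\cap W_i|,k\}\le(1-\alpha)\min\{y,K\}+\alpha\min\{y,\ell\}.
\]
If $y\le\ell$, the right side equals $y$. If $y\ge K$, it is at least $(1-\alpha)K\ge k$. If $\ell<y<K$, it equals $(1-\alpha)y+\alpha\ell$. As $\alpha\le1/2$, this is at least $\alpha y+(1-\alpha)\ell=\varphi(y)\ge|L\cap W_i|$.
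\end{proof}

For prices $p$ and $s\in(0,1)$, define the \emph{level set} $L_s=\{j:p_j<s\}$. There are at most $m$ distinct nonempty level sets.

\begin{lemma}\label{lem:xos-utility}
If all level sets of $p$ are typical, then $U_{h_i}(p)\le U_{u_0}(p)$ for all $i$. For a fixed $p$, this condition fails with probability at most $2nme^{-\delta^2k/2}$.
\end{lemma}
\begin{proof}
The probability bound follows from Claim \ref{clm:typical}.

For $f(S)=\min\{|S\cap Y|,a\}$, the utility $U_f(p)$ is the sum of the $a$ largest numbers $(1-p_j)^+$ with $j\in Y$, or of all of them if $|Y|<a$. Since $(1-p_j)^+=\int_0^1\mathbf 1[j\in L_s]\,ds$, we get
\begin{equation}\label{eq:levels}
U_f(p)=\int_0^1f(L_s)\,ds.
\end{equation}
Both sides are additive over functions of disjoint sets of goods. So \eqref{eq:levels} also holds for $r_1$, $r_2$ and $h_i$. Integrating the inequality of Claim \ref{clm:typical} gives
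\[
U_{h_i}(p)\le(1-\alpha)U_{r_1}(p)+\alpha U_{r_2}(p)\le U_{u_0}(p).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:xos}]
Take $|W|=nk$ and $k=\lfloor m/(2n)\rfloor$. Choose $\delta$ so small that, for large $m$,
\[
\frac{2k}{\tau}>2-\frac2n-\eps
\qquad\text{and}\qquad
\frac{\tau}{2k}<\frac{n}{2n-2}+\eps.
\]
We have $U_u=\max\{U_{u_0},U_{h_1},\dots,U_{h_n}\}$. So by Lemma \ref{lem:xos-utility}, Lemma \ref{lem:hide} applies to $u_0$ and $u$ with $\gamma=2nme^{-\delta^2k/2}=2^{-\Omega(m)}$. Choose $c>0$ such that $(2^{cm}+n)\gamma\le2^{-cm}$ for large $m$.

For the first part, Lemma \ref{lem:xos-shares} shows that a correct estimate of either share is at most $\tau$ on $u_0$, and more than $\tau$ on $u$. The two outputs agree with probability at least $1-2^{-cm}$. Hence they cannot both be correct with probability $2/3$.

For the second part, every allocation has a bundle of $u_0$-value at most $\tau$. Except with probability $2^{-cm}$, the allocation returned on $u$ therefore has a bundle of $u$-value at most $\tau$, whereas $\MMS(u)=\APS(u)=2k$. Averaging over the hidden partitions gives the required input.
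\end{proof}

The matching upper bound is implicit in \cite{KKM23,CLLZ26}. We include the short argument to show that value queries suffice.

\begin{theorem}\label{thm:xos-up}
For a binary $\XOS$ valuation $v$, polynomially many value queries suffice to find an integer $z$ and an allocation in which every bundle has value at least $z$, such that $z\le\MMS(v)\le\APS(v)\le2z$.
\end{theorem}
\begin{proof}
Suppose $v(S)\ge t$ for an integer $t\ge1$. Delete goods from $S$ while the value stays at least $t$. The resulting set $T$ has value $t$, and removing any good lowers its value by $1$. An additive clause attaining $v(T)$ thus gives weight at least $1$ to each good of $T$. Hence $|T|=t$.

For each $t\in[m+1]$, extract such sets one after another from the unused goods, for as long as possible. Let $z$ be the largest $t$ for which at least $n$ sets are found, or $0$ if there is none. This gives the allocation.

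For $t=z+1$, at most $n-1$ sets are found, and the unused goods have value at most $z$. If no set is found, we are done. Otherwise spread a total price of $1$ evenly over the extracted goods. A budget of $1/n$ buys fewer than $z+1$ of them, so every affordable set has value at most $2z$.
\end{proof}

\section{Subadditive Valuations with Binary Marginals}\label{sec:sub}

We now prove our main result. We then give the upper bounds in Theorem \ref{thm:sub-up}.

\begin{theorem}\label{thm:sub}
For every $n\ge4$ and $\eps>0$ there is $c>0$ such that the following holds for all large $m$. Consider a randomized algorithm that makes at most $2^{cm}$ value and demand queries to a binary subadditive valuation shared by $n$ agents.
\begin{enumerate}
\item It cannot approximate $\MMS$ within $3-\frac3n-\eps$ with probability at least $2/3$ on every input.
\item On some input with $\APS=\MMS$, it outputs an $(\frac{n}{3n-3}+\eps)$-$\MMS$ allocation with probability at most $2^{-cm}$.
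\end{enumerate}
\end{theorem}

\noindent\textbf{Proof Idea.}
Subadditivity allows the value of a set to double when its last goods arrive. We use this to raise the value of each hidden part $W_i$ from $k$ to $2k$, so that hidden bundles are worth $3k$. To conceal the increase, the public valuation offers a similar bonus on a family $\Y$ of subsets of $W$.

The family has to meet two opposing requirements. Its members must overlap heavily, so that only one agent can collect the public bonus and the public $\MMS$ stays near $k$. Yet at any fixed prices, some member must be no more expensive than nearly all of $W_i$. This includes prices that make a few goods prohibitively expensive. Stars in a complete multigraph, with a limited number of edges deleted, meet both requirements.

\medskip\noindent\textbf{The doubling function.}
For an integer $a\ge1$ and a set $Y$ with $|Y|\ge2a$, define
\[
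g_{Y,a}(S)=\min\{|S\cap Y|,a\}+\big(a-|Y\setminus S|\big)^+.
\]

\begin{claim}\label{clm:double}
The function $g_{Y,a}$ is binary and subadditive, and $g_{Y,a}(Y)=2a$. If $g_{Y,a}(S)>a$, then $|Y\setminus S|<a$.
\end{claim}
\begin{proof}
Write $g=g_{Y,a}$. As $|S\cap Y|$ grows, $g(S)$ rises in unit steps from $0$ to $a$. It stays at $a$ until $|S\cap Y|=|Y|-a$, and then rises in unit steps to $2a$. This proves everything except subadditivity.

If $|T\cap Y|\le a$, then $g(S\cup T)\le g(S)+|T\cap Y|=g(S)+g(T)$. The case $|S\cap Y|\le a$ is symmetric. In the remaining case, $g(S)+g(T)\ge2a\ge g(S\cup T)$.
\end{proof}

\noindent\textbf{Construction.}
We keep the notation of Section \ref{sec:xos}. Since $n\ge4$, we may assume that $\delta$ is small enough and $k$ large enough that $2K+\ell\le3k$. Set
\[
d=4nk,\qquad D=2d+2K.
\]
Let $W$ be the edge set of the multigraph on $8n$ vertices with $D$ parallel edges between every two distinct vertices. Then $|W|=4n(8n-1)D$, which is a multiple of $n$, and $|W_i|\ge2k$. Let $E_x$ be the set of edges at vertex $x$, and define
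\[
\Y=\{E_x\setminus Z:\ x\in[8n],\ Z\subseteq W,\ |Z|\le d\}.
\]
Any two sets $E_x,E_{x'}$ share at least $D$ edges. Therefore
\begin{equation}\label{eq:intersect}
|Y\cap Y'|\ge D-2d=2K\qquad\text{for all }Y,Y'\in\Y,
\end{equation}
including when $Y=Y'$. For $Y\in\Y$ and $i\in[n]$, let
\begin{align*}
f_Y(S)&=\min\{|S\cap V|,\ell\}+g_{Y,K}(S),\\
\widehat h_i(S)&=|S\cap V_i|+g_{W_i,k}(S)=h_i(S)+\big(k-|W_i\setminus S|\big)^+.
\end{align*}
The public and the hidden valuations are
\[
v_0=\max\Big\{u_0,\ \max_{Y\in\Y}f_Y\Big\},
\qquad
v=\max\{v_0,\widehat h_1,\dots,\widehat h_n\}.
\]
By Claim \ref{clm:double}, both are binary and subadditive.

\begin{lemma}\label{lem:sub-shares}
$\MMS(v_0)\le\tau$, and $\MMS(v)=\APS(v)=3k$.
\end{lemma}
\begin{proof}
Suppose $v_0(S)>\tau$. As $r_1\le\tau$ everywhere, either $r_2(S)>\tau$ or $f_Y(S)>\tau$ for some $Y\in\Y$.

In the first case, $|S\cap V|>K\ge nk/(n-1)$. Since $|V|=nk$, an allocation has at most $n-2$ such bundles.

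In the second case, $|Y\setminus S|<K$ by Claim \ref{clm:double}. Suppose two disjoint bundles $S,S'$ had this property, with sets $Y,Y'$. Then $Y\cap Y'\subseteq(Y\setminus S)\cup(Y'\setminus S')$ would have fewer than $2K$ elements, contradicting \eqref{eq:intersect}. So an allocation has at most one such bundle.

Altogether at most $n-1$ bundles have $v_0$-value above $\tau$, and $\MMS(v_0)\le\tau$.

The bundles $V_i\cup W_i$ show that $\MMS(v)\ge3k$. Under the prices of Lemma \ref{lem:xos-shares}, an affordable set has $u_0\le\tau\le2k$, $f_Y\le\ell+2K\le3k$ and $\widehat h_i\le3k$. Hence $\APS(v)\le3k$.
\end{proof}

The key step shows that the public bonus is almost always at least as cheap to collect as a hidden one.

\begin{lemma}\label{lem:cheap}
Fix prices $p\ge0$. Except with probability $nme^{-k/2}$, there is $Y\in\Y$ such that
\[
p(Y)\le p(T\cap W_i)\qquad\text{for all $i\in[n]$ and all $T$ with }|W_i\setminus T|<k.
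\]
\end{lemma}
\begin{proof}
Sort $W$ by decreasing price, breaking ties by index. Let $q_1\ge\dots\ge q_{|W|}$ be the prices in this order, and put $q_{|W|+1}=0$. Let $H_t$ consist of the first $t$ goods.

Each edge lies in exactly two of the $8n$ sets $E_x$. So for some $x$, the set $Y=E_x\setminus H_d$, which belongs to $\Y$, satisfies
\begin{equation}\label{eq:cheapY}
p(Y)\le\frac{p(W\setminus H_d)}{4n}.
\end{equation}

For $t\ge d$, the mean of $|H_t\cap W_i|$ is $t/n\ge4k$. By \eqref{eq:tails} and a union bound, except with probability $nme^{-k/2}$ we have $|H_t\cap W_i|\ge t/(2n)$ for all $i$ and all $t\ge d$. Assume this, and let $|W_i\setminus T|<k$. For $t\ge d$,
\[
|H_t\cap T\cap W_i|\ge\frac{t}{2n}-k\ge\frac{t}{4n}.
\]
Summation by parts now gives
\[
p(T\cap W_i)=\sum_{t=1}^{|W|}(q_t-q_{t+1})\,|H_t\cap T\cap W_i|
\ \ge\ \frac1{4n}\sum_{t=d+1}^{|W|}(q_t-q_{t+1})(t-d)
=\frac{p(W\setminus H_d)}{4n}.
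\]
Together with \eqref{eq:cheapY}, this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:sub-utility}
For every fixed $p\ge0$, we have $\Pr[U_v(p)>U_{v_0}(p)]\le3nme^{-\delta^2k/2}$.
\end{lemma}
\begin{proof}
Except with the stated probability, all level sets of $p$ are typical and Lemma \ref{lem:cheap} provides a set $Y$. Assume both. It suffices to show that $\widehat h_i(T)-p(T)\le U_{v_0}(p)$ for every $i$ and $T$.

If $|W_i\setminus T|\ge k$, then $\widehat h_i(T)=h_i(T)$. Lemma \ref{lem:xos-utility} bounds the utility of $T$ by $U_{u_0}(p)\le U_{v_0}(p)$.

Suppose instead that $|W_i\setminus T|<k$. Define
\[
B=\int_0^1|L_s\cap V|\,ds,
\qquad
B'=\int_0^1\min\{|L_s\cap V|,\ell\}\,ds.
\]
By \eqref{eq:levels}, $U_{r_2}(p)\ge B$. Buying all of $Y$ together with the best at most $\ell$ goods of $V$ shows that $U_{f_Y}(p)\ge B'+2K-p(Y)$. By \eqref{eq:levels} and \eqref{eq:typical},
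\[
|T\cap V_i|-p(T\cap V_i)\le\int_0^1|L_s\cap V_i|\,ds\le(1-\alpha)B'+\alpha B.
\]
Using $g_{W_i,k}\le2k\le(1-\alpha)2K$ and $p(T\cap W_i)\ge p(Y)\ge(1-\alpha)p(Y)$, we conclude that
\begin{align*}
\widehat h_i(T)-p(T)
&\le(1-\alpha)B'+\alpha B+2k-p(T\cap W_i)\\
&\le(1-\alpha)\big(B'+2K-p(Y)\big)+\alpha B\\
&\le(1-\alpha)U_{f_Y}(p)+\alpha U_{r_2}(p)\ \le\ U_{v_0}(p).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sub}]
Since $K\le2k$, the construction uses at most $Ck$ goods, where $C=n+4n(8n-1)(8n+4)$. Take $k=\lfloor m/C\rfloor$ and make the remaining goods worthless. Choose $\delta$ so small that, for large $m$,
\[
\frac{3k}{\tau}>3-\frac3n-\eps
\qquad\text{and}\qquad
\frac{\tau}{3k}<\frac{n}{3n-3}+\eps.
\]
By Lemma \ref{lem:sub-utility}, Lemma \ref{lem:hide} applies to $v_0$ and $v$ with $\gamma=2^{-\Omega(m)}$. Choose $c>0$ such that $(2^{cm}+n)\gamma\le2^{-cm}$ for large $m$.

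By Lemma \ref{lem:sub-shares}, a correct estimate of $\MMS$ is at most $\tau$ on $v_0$, and more than $\tau$ on $v$. The outputs agree with probability at least $1-2^{-cm}$, which proves the first part.

Every allocation has a bundle of $v_0$-value at most $\tau$. So except with probability $2^{-cm}$, the allocation returned on $v$ has a bundle of $v$-value at most $\tau$, whereas $\MMS(v)=\APS(v)=3k$. Averaging over the hidden partitions proves the second part.
\end{proof}

Finally, we bound the room that remains for stronger lower bounds. The proof combines known tools: the linear program used as a proxy for $\MMS$ in \cite{NPS26}, bundle splitting as in \cite{DLRV24}, and Feige's rounding \cite{Fei09}.

\begin{theorem}\label{thm:sub-up}
For a binary subadditive valuation $v$, polynomially many value and demand queries suffice to compute integers $z_1,z_2$ with
\[
z_1\le\APS(v)\le2z_1
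\qquad\text{and}\qquad
z_2\le\MMS(v)\le4z_2+1.
\]
\end{theorem}
\begin{proof}
Let $\Lambda$ be the maximum of $\mathbb E[v(T)]$ over distributions on bundles that contain each good with probability at most $1/n$, and let $\lambda$ be an optimal distribution. This linear program can be solved with polynomially many queries, because the demand oracle separates its dual; see \cite[Claim 2]{NPS26}. Put $a=\lfloor\Lambda\rfloor$. The shares are integers, so $\MMS(v)\le\APS(v)\le a$. Set
\[
z_1=\lfloor(a+1)/2\rfloor,\qquad z_2=\lfloor(a+2)/4\rfloor.
\]
Then $a\le2z_1$ and $a\le4z_2+1$. It remains to prove the two lower bounds, and in each we may assume that the integer is positive.

For an integer $z\ge1$, any set $T$ contains $\lfloor v(T)/z\rfloor\ge(v(T)-z+1)/z$ disjoint pieces of value $z$. To see this, collect goods one at a time until the value reaches $z$. By subadditivity the rest of $T$ has value at least $v(T)-z$, and we repeat.

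Split each bundle $T$ in this way with $z=z_1$, and give every piece the weight $\lambda_T$. Each good has total weight at most $1/n$. The pieces have total weight at least $(a-z_1+1)/z_1\ge1$. Scaling the weights down to a distribution shows that $\APS(v)\ge z_1$.

Feige \cite{Fei09} proved the following for subadditive agents. If each agent has a distribution over bundles, and the probabilities of using any one good sum to at most $1$, then some allocation has total value at least half the total expected value. Giving $\lambda$ to every agent, we obtain an allocation of total value at least $na/2\ge n(2z_2-1)$. Splitting its bundles with $z=z_2$ yields at least
\[
\frac{n(2z_2-1)-n(z_2-1)}{z_2}=n
\]
disjoint pieces of value $z_2$. Hence $\MMS(v)\ge z_2$.
\end{proof}

\section{Conclusion}

With polynomially many value and demand queries, $2$ is the best constant factor for approximating either share of a binary $\XOS$ valuation. It is also the best constant for the $\APS$ value of a binary subadditive valuation. For the $\MMS$ value of a binary subadditive valuation, no constant below $3$ is possible. For the same class, no such algorithm guarantees every agent a constant fraction above $1/3$ of either share, even with identical valuations.

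Two questions remain. The first is to close the gap between $3$ and $4$ for approximating $\MMS$. The second is the question of \cite{KKM23} about the largest ratio of $\APS$ to $\MMS$ for binary subadditive functions. Our hard instances have $\APS=\MMS$, so their difficulty lies entirely in finding the good bundles, and they do not settle that ratio.

\end{document}
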